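# Gradient Descent with Annealed Weight Decay Makes Deep Normalized tanh ResNets Separate Two Classes at a Geometric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In trained deep networks, the ratio of within-class to between-class variability is observed to fall by about the same factor at every layer. We prove an asymptotic form of this law of equi-separation for nonlinear ResNets of fixed width trained by gradient descent. The network has a smooth odd activation such as tanh, normalizes the length of the feature vector after each block, starts from the identity, and has a fixed classifier. Training uses the exponential loss and slowly annealed weight decay. The two classes may be any disjoint compact sets of positive volume, once a constant coordinate and a small noise coordinate are appended. For small $\varepsilon$, take the depth $L$, the sample size, the logit scale and the number of steps to be suitable polynomials in $1/\varepsilon$. After training, the first $l$ blocks multiply every within-class angle by $\varepsilon^{l/L}\exp(\pm C\sqrt{\log(1/\varepsilon)})$, for training inputs and unseen inputs alike. The proof shows that gradient descent collapses the classes with nearly the smallest possible weight norm, and that every such network obeys the law.

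**Keywords:** Deep learning, ResNet, Normalization, Data separability, Neural collapse

## 1. Introduction

A large ratio of the between-class distance to the within-class distance guarantees a small classification error (Devroye et al., 1996). Furusho and Ikeda (2019) used this ratio to study the skip-connection and the batch-normalization. They computed how angles between feature vectors change through randomly initialized blocks, and argued that these architectures help training to improve the ratio. Their analysis leaves open how the angles change through the blocks of a *trained* network.

Experiments suggest a simple answer. At the last layer, each class shrinks towards a point, which is called neural collapse (Papyan et al., 2020). Along the way, each layer reduces the ratio of within-class to between-class variability by roughly the same factor. He and Su (2023) named this the law of equi-separation.

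Layerwise laws have been derived for deep linear networks (Wang et al., 2023; Gawade et al., 2026) and in a mechanical model (Shi et al., 2025). For nonlinear ResNets, Wang et al. (2024) proved monotone improvement, assuming that the features follow a geodesic. Súkeník et al. (2025) proved approximate collapse at the last layer for global optima of deep normalized ResNets. Jacot et al. (2025) obtained collapse from gradient descent for wide networks that end in linear layers. These collapse theorems concern the training set, and collapse need not carry over to test data (Hui et al., 2022). Convergence theorems for very deep ResNets, such as those of Barboni et al. (2022) and Marion et al. (2024), are local and do not describe this geometry.

In this work, we determine the angle dynamics of a trained nonlinear ResNet, for every pair of inputs and every block. To our knowledge, this is the first proof of the law for a gradient-trained nonlinear network on classes of general shape. We assume neither that training finds a global optimum nor that the features are unconstrained. The width does not grow with the sample size or the accuracy.

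Our architecture differs from that of Furusho and Ikeda. It uses an odd activation in place of the ReLU, and it normalizes each example rather than each batch. Remark 9 collects the restrictions.

## 2. Preliminaries

### 2.1. Problem settings

Let $\mathbb S$ be the unit sphere in $\mathbb R^D$, with $d=D-1\ge1$. Write $\Pi(a)=a/\|a\|$ and $P_z=I-zz^T$. Matrix norms are Frobenius norms.

Inputs with label $y\in\{-1,+1\}$ lie in a compact set $\mathcal X_y\subset\mathbb S$. The training set is $\{(x(n),y(n))\}_{n=1}^N$, and the classifier is a fixed vector $v\in\mathbb S$. The signed inputs $yx$ form the set
$$\mathcal Z=\mathcal X_{+1}\cup(-\mathcal X_{-1}).$$

**Assumption 1**

1. *The distance between $\mathcal Z$ and $-\mathcal Z$ is at least $\delta>0$.*
2. *$\mathcal Z$ has positive surface measure.*
3. *For some $0<\gamma\le\gamma_0$, we have $v^Tz\ge-\gamma$ on $\mathcal Z$. The constant $\gamma_0$, defined in Eq. 10, depends only on $\delta$, $D$ and the activation.*

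**Remark 2** *Any two disjoint compact sets of positive volume in $\mathbb R^{D-2}$ can be brought to this form. Map a raw input $\xi$ to $x=\Pi(\xi,1,\zeta)$, where $\zeta$ is uniform noise in $[-\gamma,\gamma]$, and let $v$ be the last coordinate vector. Condition 1 holds with one $\delta$ for all $\gamma\le1$, so we may then choose $\gamma\le\gamma_0$. The classes need not be connected or linearly separable.*

### 2.2. Neural networks

Let $\phi$ be a nonzero, odd, smooth function that is bounded together with each of its derivatives, for example $\tanh$. Let $h^0=x$ and
$$h^{l+1}=\Pi\big(h^l+W^{l,2}\phi(W^{l,1}h^l)\big),\qquad l=0,\dots,L-1,\tag{1}$$
with $W^{l,1},W^{l,2}\in\mathbb R^{D\times D}$. Up to a constant factor, $\Pi$ is the RMS normalization (Zhang and Sennrich, 2019). Initially, the entries of the inner matrices $W^{l,1}$ are independent $\mathcal N(0,1)$, and the outer matrices $W^{l,2}$ are zero. The network is odd, so $y\,h^l(x)=h^l(yx)$.

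Let $\theta$ collect all inner and outer matrices. For a logit scale $\rho>0$, define
$$\mathcal L(\theta)=\frac1N\sum_{n=1}^Ne^{-\rho\,y(n)v^Th^L(x(n))},\qquad R(\theta)^2=L\sum_l\|W^{l,2}\|^2,\qquad U_\tau=e^{\rho\tau}\mathcal L+\frac{R^2}2 .\tag{2}$$
Thus $U_\tau$ is proportional to the loss with weight decay coefficient $e^{-\rho\tau}$. We train all the matrices by $T$ steps of gradient descent,
$$\theta_{t+1}=\theta_t-\frac\eta L\nabla U_{\tau_t}(\theta_t),\tag{3}$$
where $\tau_t$ increases linearly from $\tau_0=-2\gamma$ to $\tau_T=1-\varepsilon^2$. Equivalently, each step shrinks the outer matrices by the fixed factor $1-\eta$, and the learning rate on $\mathcal L$ grows exponentially. Li and Arora (2020) studied exponential learning rates for normalized networks.

### 2.3. Classification error and the feature vectors

Let $m^l_y$ and $S^l_y$ be the mean and the covariance of $h^l$ in class $y$. Let $\pi_y>0$ be fixed class weights that sum to one. Put $\Delta_l=m^l_{+1}-m^l_{-1}$, $S_w^l=\sum_y\pi_yS^l_y$ and $S_b^l=\pi_{+1}\pi_{-1}\Delta_l\Delta_l^T$. We consider
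$$Q_l=\frac{\|\Delta_l\|^2}{\sqrt{\Delta_l^TS^l_{+1}\Delta_l}+\sqrt{\Delta_l^TS^l_{-1}\Delta_l}},\qquad \Phi_l=\operatorname{tr}\big(S_w^l(S_b^l)^+\big),\tag{4}$$
where $+$ denotes the pseudoinverse. The first quantity is the distance ratio of Furusho and Ikeda (2019). The best linear classifier on $h^l$ has error at most $(1+Q_l^2)^{-1}$ (Devroye et al., 1996, Theorem 4.4). The second is the separation fuzziness of He and Su (2023), whose law says that $\log\Phi_l$ is approximately linear in $l$.

### 2.4. Signal propagation

For a standard Gaussian $D\times D$ matrix $W$ and $z,z'\in\mathbb S$, define
$$k(z^Tz')=\mathbb E\big[\phi(Wz)^T\phi(Wz')\big],\qquad q(t)=d\,k(t)+t\,k'(t),\qquad \kappa=\sqrt{d\,q(1)}.\tag{5}$$
We also put
$$\Lambda=\log(1/\varepsilon),\qquad R_\varepsilon=d\Lambda/\kappa .$$
Unless stated otherwise, constants $c,C,C_0,C_1,\varepsilon_0>0$ depend only on $D,\phi,\mathcal Z,\delta,\gamma$. We write
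$$A\simeq B\quad\text{if}\quad e^{-C\sqrt\Lambda}B\le A\le e^{C\sqrt\Lambda}B .$$
The factor $e^{C\sqrt\Lambda}$ is $\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

## 3. Main results

### 3.1. Signal propagation after training

We first state the angle dynamics. All proofs are given in the appendices.

**Theorem 3** *Under Assumption 1, there are constants $C_0,\varepsilon_0$ with the following property. Let $\varepsilon\le\varepsilon_0$. Suppose that every point of $\mathcal Z$ is within $\varepsilon^{C_0}$ of some $y(n)x(n)$, that $L$ is a perfect square, and that*
$$\rho\ge\varepsilon^{-8}\log^2(eN),\qquad \eta\le\rho^{-C_0},\qquad \eta T\ge\rho^{C_0},\qquad L\ge T^4 .\tag{6}$$
*Then, with probability at least $1-1/L$ over the initialization, the network $\theta_T$ classifies all of $\mathcal X_{+1}\cup\mathcal X_{-1}$ correctly, and*
$$\angle\big(h^l(z),h^l(z')\big)\simeq\varepsilon^{l/L}\,\angle(z,z')\qquad\text{for all }z,z'\in\mathcal Z,\ 0\le l\le L.\tag{7}$$

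For inputs of the same class, Eq. 7 says that the angle decreases geometrically. For inputs of different classes, it says that $\pi$ minus the angle decreases at the same rate.

**Remark 4** *Suppose that the distribution of $yx$ gives mass at least $cr^d$ to every ball of radius $r\le1$ centered in $\mathcal Z$. By a covering argument, $N=\varepsilon^{-C}$ independent examples then meet the sampling condition with high probability. Hence $N,\rho,T,L$ can all be polynomial in $1/\varepsilon$, while $D$ stays fixed.*

**Corollary 5** *Fix distributions $\mu_y$ on $\mathcal X_y$ with bounded densities, and let the constants depend on these and on $\pi_y$. Compute the class statistics under $\mu_y$, or under any distributions on $\mathcal X_y$ within 1-Wasserstein distance $\varepsilon^5$ of $\mu_y$. Then the network of Theorem 3 satisfies Table 1 for all $CL/\sqrt\Lambda\le l\le L$.*

Table 1: Separability through the trained blocks, with $\alpha=\varepsilon^{1/L}$.

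| Quantity | Value at block $l$ |
|---|---|
| Trace ratio $\operatorname{tr}S^l_w/\operatorname{tr}S^l_b$ | $\simeq\alpha^{2l}$ |
| Distance ratio $Q_l$ | $\simeq\alpha^{-2l}$ |
| Separation fuzziness $\Phi_l$ | $\simeq\alpha^{4l}$ |

The corollary covers the test distribution and, with high probability, an independent sample of sufficiently large polynomial size, such as the training set. We exclude a vanishing fraction of the first blocks because the class means may coincide at the input.

### 3.2. Role of training

Theorem 3 follows from the next two theorems. Both use its assumptions and hold on one event of probability at least $1-1/L$.

**Theorem 6** *The inner weights of $\theta_T$ are within total distance $L^{-1/4}$ of their initial values, and*
$$\sup_{z\in\mathcal Z}\|h^L(z)-v\|\le3\varepsilon,\tag{8}$$
$$R\le R_\varepsilon+C_1 .\tag{9}$$

**Theorem 7** *Let $\theta$ be any weights that satisfy Eq. 8 and whose inner weights are within $L^{-1/4}$ of their initial values. Then $R(\theta)\ge R_\varepsilon-C$. If $\theta$ also satisfies Eq. 9, then Eq. 7 holds.*

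Thus gradient descent attains the smallest norm among these networks up to an additive constant, although the problem is nonconvex and this norm diverges as $\varepsilon\to0$.

**Remark 8** *The proofs combine two mechanisms.*

*First, near a stationary point of $U_\tau$, the back-propagated gradient has the same size at all depths. We can therefore measure it at the output, where it is explicit. This bounds the norm that training spends on each increase of the margin, whatever the earlier blocks do.*

*Second, collapse must shrink the volume of the classes. A residual branch of given norm shrinks volume at a bounded rate, and at each point exactly one vector field attains this rate. The two bounds have the same constant. So, on average over depth, the branches must be close to this field with a common strength, and this field contracts all directions equally.*

The conservation law behind the first mechanism is known for exact stationary points, in shape analysis (Miller et al., 2006) and for ResNets (Owhadi, 2023). We need an approximate version along the training trajectory. We also use the kernel description of residual branches (Barboni et al., 2022), the observation that many narrow blocks act as one wide block (Chizat, 2025), and the link between regularization paths and margins (Rosset et al., 2003).

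**Remark 9** *The proof uses two classes, an odd smooth activation, per-example normalization, full-dimensional inputs, a fixed classifier with a large logit scale, and the schedule in Eq. 3. It does not cover the ReLU, the batch-normalization, or a constant weight decay coefficient. The required depth is large, and the degrees of the polynomials depend on the problem. The law concerns the cumulative effect of the first $l$ blocks: its error in the logarithm is $O(\sqrt\Lambda)$, against a total change of order $\Lambda$.*

## 4. Conclusion

We derived the angle dynamics of a normalized ResNet with an odd activation, trained on two separated classes by gradient descent with annealed weight decay. Every within-class angle decreases geometrically with depth, up to a factor $\varepsilon^{\pm o(1)}$. This gives the law of equi-separation on training and test data. The law holds because training is nearly optimal in norm, and the cheapest way to remove volume is to contract uniformly over directions and depth. Extending this argument to the batch-normalization and to more classes remains open.

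## Appendix A. The kernel and groups of blocks

Constants denoted by $C$ do not depend on $C_0$, which is chosen after them. We take $\varepsilon_0$ sufficiently small throughout. Since $\rho\ge\varepsilon^{-8}$, constants and powers of $1/\varepsilon$ can be absorbed into $\rho^C$. The notation $\|\cdot\|_{C^r}$ refers to derivatives along the sphere.

### A.1. The kernel

The Hermite expansion of $\phi$ gives $k(t)=\sum_{i\text{ odd}}k_it^i$ with $k_i\ge0$. Infinitely many $k_i$ are positive, because $\phi$ is not a polynomial. The function $k$ is smooth on $[-1,1]$, because the derivatives of $\phi$ are bounded. Hence $q$ is odd and increasing, and it is positive on $(0,1]$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(z^Tz')$. It contains all spherical harmonics of odd degree, so it is dense in the odd continuous functions on $\mathbb S$.

The function
$$z\mapsto\frac4\delta\big(\operatorname{dist}(z,-\mathcal Z)-\operatorname{dist}(z,\mathcal Z)\big)$$
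is odd, is $8/\delta$-Lipschitz, and is at least $2$ within distance $\delta/4$ of $\mathcal Z$. The odd $8/\delta$-Lipschitz functions form a compact set in the uniform norm. So finitely many elements of $\mathcal H$ approximate all of them within $1$.

Consequently, there is $f_*\in\mathcal H$ with $f_*\ge1$ within distance $\delta/4$ of $\mathcal Z$ and $\|f_*\|_{\mathcal H}\le K_0$, where $K_0$ depends only on $\delta,D,\phi$. Define
$$r_0=\frac{\delta}{8\sqrt D\|\phi\|_\infty},\qquad \gamma_0=\min\Big\{\frac14,\frac{r_0}{16K_0}\Big\}.\tag{10}$$
We have $\|\Pi(z+b)-z\|\le2\|b\|$ and $\sum_l\|W^{l,2}\|\le R$. Therefore
$$R\le r_0\quad\Longrightarrow\quad f_*(h^L(z))\ge1\ \text{ for all }z\in\mathcal Z.\tag{11}$$

### A.2. Groups of blocks

Let $J=\sqrt L$ and $\iota=L^{-1/5}$. Divide the network into $J$ groups of $J$ consecutive blocks, indexed by $j=0,\dots,J-1$. For group $j$, stack the activations and concatenate the outer matrices:
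$$\psi_j(z)=J^{-1/2}\big(\phi(W^{l,1}z)\big)_l\in\mathbb R^{JD},\qquad X_j=J^{3/2}\big(W^{l,2}\big)_l\in\mathbb R^{D\times JD}.$$
Then $R^2=J^{-1}\sum_j\|X_j\|^2$. Define the tangent vector fields
$$u_{j,X}(z)=P_zX\psi_j(z),\qquad u_j=u_{j,X_j},$$
and let $T_j:\mathbb S\to\mathbb S$ be the map computed by group $j$.

Call $\theta$ *regular* if $R\le3R_\varepsilon$ and its inner weights are within total distance $L^{-1/4}$ of their initial values. For regular $\theta$, the quantity $\|X_j\|/J\le R/\sqrt J$ is small.

**Lemma 10** *With probability at least $1-1/L$, the following hold for all regular $\theta$ and all $j$.*

*(a) $\|\psi_j\|_{C^2}\le C$, and $\psi_j(z)^T\psi_j(z')$ is within $\iota$ of $k(z^Tz')$ in $C^2(\mathbb S\times\mathbb S)$.*

*(b) For every matrix $Y$,*
$$\Big\|T_j-\mathrm{id}-\frac{u_j}J\Big\|_{C^1}\le\frac{C\|X_j\|^2}{J^2},\qquad \big\|J\,\partial_{X_j}T_j[Y]-u_{j,Y}\big\|_{C^0}\le\frac{C\|X_j\|\|Y\|}J .$$

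*(c) Every composition of consecutive blocks is a diffeomorphism with Lipschitz constant at most $\varepsilon^{-C}$. Inside one group, such a composition changes distances by a factor between $1/2$ and $2$. The first two derivatives of $h^L(z)$ with respect to $\sqrt L\,\theta$ have operator norm at most $\varepsilon^{-C}$.*

**Proof** At initialization, the functions $\phi(W^{l,1}z)^T\phi(W^{l,1}z')-k(z^Tz')$ are independent and centered. Regard them as elements of a Sobolev Hilbert space on $\mathbb S\times\mathbb S$ that embeds in $C^2$. Their norms have finite moments of all orders.

By the Marcinkiewicz–Zygmund inequality in Hilbert space, the norm of their average over a group has $p$th moment at most $C_pL^{-p/4}$. Markov's inequality with large $p$ and a union bound show that all group averages are at most $\iota/2$ in $C^2$, with probability at least $1-1/(2L)$.

Put $\beta_l=(1+\|W^{l,1}\|)^3$. The same argument shows that all group averages of $\beta_l^2$ are at most $C$, with probability at least $1-1/(2L)$. Moving the inner weights by $L^{-1/4}$ preserves this bound up to a constant and changes the kernels by $O(L^{-1/4})$ in $C^2$. This proves (a).

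For (b) and (c), we use a standard consequence of the chain rule and Gronwall's inequality. If maps differ from the identity by $b_l$ in $C^3$, then their composition has $C^3$ norm at most $C\exp(C\sum_lb_l)$. We include parameter derivatives by replacing $\theta$ with $\theta+s\theta'$ and treating $s\in[-1,1]$ as an extra coordinate that every block leaves unchanged. For the small directions $\theta'$ used below, block $l$ has
$$b_l\le C\beta_l\big(\|W^{l,2}\|+\|\theta'_l\|\big).$$

If $\|\theta'\|\le L^{-1/2}$, the Cauchy–Schwarz inequality gives $\sum_lb_l\le C(R+1)$. If $\theta'=0$, the sum over group $j$ is at most $C\|X_j\|/J$, which is small. These two bounds give (c).

Finally, regard $T_j$ as a function of $z$ and $B=X_j/J$. For $\|B\|\le1$ and a unit direction in $B$, the sum of $b_l$ over the group is at most $C$. So the derivatives of $T_j$ in $(z,B)$ up to order three are bounded. At $B=0$, the map is the identity, and its derivative in direction $Y$ is $u_{j,Y}$. Taylor's theorem gives (b). ∎

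From now on we work on the event of Lemma 10.

## Appendix B. Proof of Theorem 6

### B.1. Conservation through the blocks

Fix $\theta$ and $\tau$. Let $z_n^j=h^{jJ}(y(n)x(n))$ for $0\le j\le J$, and put
$$g_n=v^Tz_n^J,\qquad e_n=\frac1Ne^{\rho(\tau-g_n)},\qquad E=\sum_ne_n,\qquad a=L^{-1/2}\|\nabla U_\tau(\theta)\|.$$
Thus $U_\tau=E+R^2/2$.

**Lemma 11** *Let $\theta$ be regular, $E\le\rho$ and $a\le1$. For every $F:\mathbb S\to\mathbb R^D$ with $\sum_i\|F_i\|_{\mathcal H}^2\le1$,*
$$\rho\sum_ne_n\,v^TP_{z_n^J}F(z_n^J)\le R+\rho^C\sqrt{a+\iota}.\tag{12}$$

**Proof** Let $p_n^j$ be the negative gradient of $E$ with respect to $z_n^j$, taken along the sphere. Then
$$p_n^J=\rho e_nP_{z_n^J}v,\qquad p_n^j=DT_j(z_n^j)^Tp_n^{j+1}.$$
Lemma 10 gives $\sum_n\|p_n^j\|\le\rho^C$ and $\sum_n\|p_n^{j+1}-p_n^j\|\le\rho^C\|X_j\|/J$.

Set $G_j=\sum_np_n^j\psi_j(z_n^j)^T$. By Lemma 10(b),
$$J\nabla_{X_j}U_\tau=X_j-G_j+O(\rho^C\|X_j\|/J).$$
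The definition of $X_j$ gives $J^{-1}\sum_j\|J\nabla_{X_j}U_\tau\|^2\le a^2$. Hence
$$\Big(\frac1J\sum_j\|X_j-G_j\|^2\Big)^{1/2}\le a+\frac{\rho^C}J .\tag{13}$$

For a tangent vector field $f$, let $M_j(f)=\sum_n(p_n^j)^Tf(z_n^j)$. Write $[u,f]=Df\,u-Du\,f$. The recursion for $p_n^j$ and Lemma 10(b) give
$$\begin{aligned}M_{j+1}(f)-M_j(f)&=\sum_n(p_n^{j+1})^T\big(f(T_jz_n^j)-DT_j(z_n^j)f(z_n^j)\big)\\&=\frac1JM_j([u_j,f])+O\Big(\rho^C\|f\|_{C^2}\frac{\|X_j\|^2}{J^2}\Big).\end{aligned}\tag{14}$$

For $0\le j\le J$, define
$$f_j(z)=P_z\sum_nk(z^Tz_n^j)\,p_n^j,\qquad H_j=M_j(f_j).$$
We have $\|f_j\|_{C^2}\le\rho^C$ and $\|f_{j+1}-f_j\|_{C^1}\le\rho^C\|X_j\|/J$. For $j<J$, Lemma 10(a) compares $f_j$ with $u_{j,G_j}$ and gives
$$\big|H_j-\|G_j\|^2\big|\le\rho^C\iota,\qquad \|f_j-u_j\|_{C^1}\le\rho^C\iota+C\|X_j-G_j\|.\tag{15}$$

The quantity $M_i(f_j)$ is symmetric in $i$ and $j$, so
$$H_{j+1}-H_j=(M_{j+1}-M_j)(f_j+f_{j+1}).$$
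Apply Eq. 14. Since $[u_j,u_j]=0$, we may replace $f_j+f_{j+1}$ inside the bracket by $f_j+f_{j+1}-2u_j$. This yields
$$|H_{j+1}-H_j|\le\frac{\rho^C\|X_j\|}J\Big(\iota+\|X_j-G_j\|+\frac{\|X_j\|}J\Big).$$
Summing and using Eq. 13, we get $|H_j-H_J|\le\rho^C(a+\iota)$ for every $j$. Averaging over $j<J$ and using Eqs. 13 and 15, we obtain
$$H_J\le R^2+\rho^C(a+\iota).$$

The left side of Eq. 12 equals $\sum_n(p_n^J)^TF(z_n^J)$. By the reproducing property and the Cauchy–Schwarz inequality, it is at most $\sqrt{H_J}$. ∎

### B.2. The cost of increasing the margin

Define
$$\Gamma(\tau)=\begin{cases}1/(2K_0),&-2\gamma\le\tau\le\gamma,\\ q(\tau)(1-\tau^2)/\kappa,&\gamma<\tau\le1-\varepsilon^2 .\end{cases}$$
If $E\le\rho$, then
$$g_n\ge\tau-\varepsilon^4\quad\text{for all }n.\tag{16}$$
Indeed, otherwise some $e_n$ would be at least $e^{\rho\varepsilon^4}/N\ge e^{\sqrt\rho}/N>\rho$, by Eq. 6.

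**Lemma 12** *There is a constant $C'$ such that the following holds when $C_0\ge C'$. Let $\tau\in[-2\gamma,1-\varepsilon^2]$, let $\theta$ be regular, and let $E\le\rho$ and $a\le\rho^{-C'}$. If $\tau\le\gamma$, assume also that $R\le r_0$. Then*
$$\rho E\le\frac{R+\varepsilon}{\Gamma(\tau)} .$$

**Proof** Eq. 6 gives $\iota\le\rho^{-C_0}$. Choose $C'$ so that the right side of Eq. 12 is at most $R+\varepsilon^2$. By Eq. 16, the examples with $|g_n-\tau|\le\varepsilon^4$ have total weight at least $E-e^{-\sqrt\rho}$. We choose $F$ so that $v^TP_zF(z)$ is nonnegative at all outputs $z_n^J$, and is at least $(1-C\varepsilon^2)\Gamma(\tau)$ at the outputs of these examples.

If $\tau\le\gamma$, take $F=f_*v/K_0$. With $g=v^Tz$, we have $v^TP_zF=f_*(z)(1-g^2)/K_0$. Eq. 11 and $|\tau|\le1/2$ give both properties.

If $\tau>\gamma$, take
$$F(z)=\frac1\kappa\big(d\,k(g)\,v-k'(g)P_vz\big).$$
The function $k(v^Tz)$ has squared $\mathcal H$-norm $k(1)$. For a unit vector $b\perp v$, the function $k'(v^Tz)\,b^Tz$ is a derivative of the kernel at $v$ and has squared norm $k'(1)$. So the squared norm of $F$ is $(d^2k(1)+d\,k'(1))/\kappa^2=1$. Moreover,
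$$v^TP_zF(z)=q(g)(1-g^2)/\kappa .$$
This is nonnegative for $g\ge0$ and is Lipschitz in $g$. Since $\Gamma(\tau)\ge c\varepsilon^2$, both properties follow.

In both cases, Eq. 12 gives
$$\rho(1-C\varepsilon^2)\,\Gamma(\tau)\,\big(E-e^{-\sqrt\rho}\big)\le R+\varepsilon^2 .$$
Since $R\le C\Lambda$, the claim follows for small $\varepsilon$. ∎

### B.3. The training trajectory

Let $\omega=\tau_{t+1}-\tau_t\le2/T$. Write $U_t,E_t,R_t,a_t$ for the values at $(\theta_t,\tau_t)$. Define
$$Y_t=\sqrt{2U_t+\varepsilon},\qquad B_t=2\sqrt\varepsilon+(1+2\sqrt\varepsilon)\sum_{s<t}\frac\omega{\Gamma(\tau_s)} .$$
The function $1/\Gamma$ has total variation $O(\varepsilon^{-2})$, and $\omega\le\varepsilon^2$. Also,
$$\int_{-2\gamma}^{1-\varepsilon^2}\frac{d\tau}{\Gamma(\tau)}=\frac\kappa{2q(1)}\log\frac1{\varepsilon^2}+O(1)=R_\varepsilon+O(1).$$
Therefore $B_t\le R_\varepsilon+C_1\le2R_\varepsilon$ for all $t\le T$. If $\tau_t\le\gamma$, Eq. 10 gives
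$$B_t\le2\sqrt\varepsilon+(1+2\sqrt\varepsilon)\,6\gamma K_0\le r_0 .$$

We prove by induction that
$$Y_t\le B_t,\qquad \|\theta_t-\theta_0\|\le t/\sqrt L .\tag{17}$$
At $t=0$, the network is the identity. Assumption 1 gives $U_0\le e^{-\rho\gamma}$, so Eq. 17 holds.

Suppose that Eq. 17 holds at some $t<T$. Then $\theta_t$ is regular, because $R_t\le Y_t$ and $T/\sqrt L\le L^{-1/4}$. Also $E_t\le2R_\varepsilon^2\le\rho$.

In the variable $\sqrt L\,\theta$, Eq. 3 is a gradient step of size $\eta$. By Lemma 10(c), the gradient has norm $a_t\le\rho^C$. For large $C_0$, we get $\eta a_t\le1$. This proves the second part of Eq. 17 at $t+1$ and shows that the segment from $\theta_t$ to $\theta_{t+1}$ is regular.

On this segment, each $\rho g_n$ changes by at most $\eta\rho^C\le1$. Hence $E\le(1+\eta\rho^C)E_t$ there, and the Hessian of $U_{\tau_t}$ in the variable $\sqrt L\,\theta$ has norm at most $\rho^C\le1/\eta$. The step therefore lowers $U_{\tau_t}$ by at least $\eta a_t^2/2$. Increasing $\tau$ then multiplies $E$ by $e^{\rho\omega}$, so
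$$U_{t+1}-U_t\le-\frac{\eta a_t^2}2+\omega\big(\rho E_t+\rho^C(\eta+\omega)\big).\tag{18}$$

If $a_t>\rho^{-C'}$, the right side is negative for large $C_0$, because $\omega\le2\eta\rho^{-C_0}$. Otherwise Lemma 12 applies. In both cases,
$$U_{t+1}-U_t\le\frac{\omega(R_t+2\varepsilon)}{\Gamma(\tau_t)}\le\frac{\omega(1+2\sqrt\varepsilon)Y_t}{\Gamma(\tau_t)} .$$
By concavity of the square root, $Y_{t+1}-Y_t\le(U_{t+1}-U_t)/Y_t$. This completes the induction.

At $t=T$, Eq. 17 gives Eq. 9 and the bound on the inner weights. Eq. 16 gives $g_n\ge1-2\varepsilon^2$, that is, $\|z_n^J-v\|\le2\varepsilon$. The map $h^L$ is $\varepsilon^{-C}$-Lipschitz, and the signed training inputs are $\varepsilon^{C_0}$-dense in $\mathcal Z$. For $C_0\ge C+1$, this gives Eq. 8. ∎

## Appendix C. Proof of Theorems 7 and 3

We may assume that $R\le3R_\varepsilon$, since otherwise the lower bound is immediate and Eq. 9 fails. Then $\theta$ is regular, and both $R^2/J$ and $R_\varepsilon^2\iota$ are at most $1$.

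### C.1. The cost of shrinking volume

For $z\in\mathbb S$, let $b_1,\dots,b_d$ be an orthonormal tangent basis, and define
$$A_j(z)=d\,z\,\psi_j(z)^T-\sum_{i=1}^db_i\big(\partial_{b_i}\psi_j(z)\big)^T.$$
On the sphere, $\operatorname{div}(P_zF)=\sum_ib_i^T\partial_{b_i}F-d\,z^TF$. Together with Lemma 10(a), this gives
$$\operatorname{div}u_{j,X}(z)=-\langle X,A_j(z)\rangle,\qquad \|A_j(z)\|^2=\kappa^2+O(\iota).\tag{19}$$

For $o\in\mathbb S$, the same lemma gives
$$A_j(o)\psi_j(z)=d\,k(o^Tz)\,o-k'(o^Tz)P_oz+O(\iota)$$
in $C^1$ as a function of $z$. Applying $P_z$, we obtain
$$\big\|u_{j,A_j(o)}-q(1)\,w_o\big\|_{C^1}\le C\iota,\qquad w_o(z)=\frac{q(o^Tz)}{q(1)}P_zo .\tag{20}$$

The map $h^L$ is a diffeomorphism, and by Eq. 8 it sends $\mathcal Z$ into a set of measure $O(\varepsilon^d)$. Since $\mathcal Z$ has positive measure, there is $z_*\in\mathcal Z$ at which the Jacobian determinant of $h^L$ is at most $C\varepsilon^d$. Put $o_j=h^{jJ}(z_*)$.

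By Lemma 10(b), the logarithm of the Jacobian determinant of $T_j$ is $J^{-1}\operatorname{div}u_j+O(\|X_j\|^2/J^2)$. Summing along the trajectory of $z_*$ gives
$$\frac1J\sum_j\langle X_j,A_j(o_j)\rangle\ge d\Lambda-C=\kappa R_\varepsilon-C.\tag{21}$$
The Cauchy–Schwarz inequality and Eq. 19 now give $R\ge R_\varepsilon-C$.

Assume also Eq. 9. Expanding the square and using Eq. 21, we get
$$\frac1J\sum_j\Big\|X_j-\frac{R_\varepsilon}\kappa A_j(o_j)\Big\|^2\le(R_\varepsilon+C_1)^2-2R_\varepsilon(R_\varepsilon-C)+R_\varepsilon^2+C\le C\Lambda .$$
Since $R_\varepsilon q(1)/\kappa=\Lambda$, Eq. 20 yields
$$\frac1J\sum_j\|u_j-\Lambda w_{o_j}\|_{C^1}\le C\sqrt\Lambda .\tag{22}$$

### C.2. Angle dynamics

For $z\ne z'$, define
$$\Theta_o(z,z')=\frac{(w_o(z)-w_o(z'))^T(z-z')}{\|z-z'\|^2}.$$
We need two properties of this function:
$$\Theta_o(z,o)\ge-1,\qquad |\Theta_o(z,z')+1|\le C\max\{\|z-o\|,\|z'-o\|\}.\tag{23}$$

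For the first, put $t=o^Tz$. Then $\Theta_o(z,o)=-q(t)(1+t)/(2q(1))$, and $|q(t)|\le q(1)$.

For the second, extend $w_o$ to the unit ball as $q(o^Tz)(o-(o^Tz)z)/q(1)$. Its second derivatives are bounded, and its derivative at $o$ is $-I-oo^T$. The contribution of $oo^T$ obeys the stated bound, because $2o^T(z-z')=\|z'-o\|^2-\|z-o\|^2$.

Write $z^j=h^{jJ}(z)$, and similarly for $z'$. Lemma 10(b) and Eq. 22 give, for $0\le i\le i'\le J$,
$$\log\frac{\|z^{i'}-z'^{\,i'}\|}{\|z^i-z'^{\,i}\|}=\frac\Lambda J\sum_{j=i}^{i'-1}\Theta_{o_j}(z^j,z'^{\,j})+O(\sqrt\Lambda).\tag{24}$$

First take $z\in\mathcal Z$, $z'=z_*$ and $i'=J$. Eq. 8 gives $\|z^J-o_J\|\le6\varepsilon$. The first property in Eq. 23 then implies
$$\|z^i-o_i\|\le\exp\big(-\Lambda i/J+C\sqrt\Lambda\big)\qquad\text{for all }z\in\mathcal Z.\tag{25}$$

Next take any distinct $z,z'\in\mathcal Z$ and $i=0$. By Eq. 25 and the second property in Eq. 23, replacing every $\Theta_{o_j}$ by $-1$ in Eq. 24 causes an error of at most
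$$\frac{C\Lambda}J\sum_j\min\big\{2,e^{-\Lambda j/J+C\sqrt\Lambda}\big\}=O(\sqrt\Lambda).$$
Hence $\|z^j-z'^{\,j}\|\simeq\varepsilon^{j/J}\|z-z'\|$.

Lemma 10(c) extends this estimate to the blocks inside each group. On the sphere, angles and distances differ by a factor of at most $\pi/2$. This proves Eq. 7 and Theorem 7.

Eq. 8 implies $y\,v^Th^L(x)>0$ on both classes. Theorem 3 therefore follows from Theorems 6 and 7. ∎

## Appendix D. Proof of Corollary 5

Put $s=\varepsilon^{l/L}$. By Eq. 7, the set $h^l(\mathcal Z)$ has diameter at most $r=se^{C\sqrt\Lambda}$. For the stated range of $l$, we have $r\le1/2$.

Both $m^l_{+1}$ and $-m^l_{-1}$ lie in the convex hull of $h^l(\mathcal Z)$. Hence $1\le\|\Delta_l\|\le2$, and $b=\Delta_l/\|\Delta_l\|$ is within $2r$ of every point of $h^l(\mathcal Z)$.

The trace of a covariance is half the mean squared distance between two independent copies. So Eq. 7 gives $\operatorname{tr}S^l_y\simeq s^2$, which proves the first row of Table 1.

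For the other rows, it suffices to show that $b^TS^l_yb\simeq s^4$. The identity $b^Th=1-\|h-b\|^2/2$ on $\mathbb S$ gives the upper bound $Cr^4$.

For the lower bound, first let $x\sim\mu_y$ and $h=h^l(yx)$. By Eq. 7, the density of $h$ is at most $s^{-d}e^{C\sqrt\Lambda}$. If $b^Th$ lies in a given interval of length $\lambda$, then $\|h-b\|$ lies in an interval of length at most $\sqrt{2\lambda}$. Within distance $2r$ of $b$, this region has measure at most $Cr^{d-1}\sqrt\lambda$. Its probability is therefore at most $e^{C\sqrt\Lambda}\sqrt\lambda/s$.

This probability is at most $1/2$ for a suitable $\lambda\simeq s^2$. Taking the interval centered at the mean shows that the variance of $b^Th$ is at least $\lambda^2/8\simeq s^4$.

Finally, $b^Th^l$ is bounded by $1$ and is $e^{C\sqrt\Lambda}$-Lipschitz on $\mathcal Z$. Changing the distribution by $\varepsilon^5$ in Wasserstein distance changes its variance by at most $e^{C\sqrt\Lambda}\varepsilon^5$. This is negligible, because $s\ge\varepsilon$. Substituting $b^TS^l_yb\simeq s^4$ into Eq. 4 completes the proof. ∎
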